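\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\cut}{\operatorname{cut}}

\title{\textbf{Topological overlap constrains stabilizer codes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separator bounds show that good quantum LDPC codes must contain expander graphs.
We show that a two-dimensional kind of expansion is also necessary.
Draw the connectivity graph of a stabilizer LDPC code in the plane, and consider the triangles formed by three qubits of one check.
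The depth of the drawing is the largest number of vertices, edges and triangles that cover a common point.
We prove that the energy barrier is at most a constant times the depth of any continuous drawing.
Codes with a linear energy barrier are therefore topological expanders in the sense of Gromov.

This bound is best possible on every bounded-degree complex, provided that sites may hold arbitrarily many qubits and error paths are limited to any prescribed, sufficiently large length.
In that model the largest barrier of a logical qubit equals, up to constants, the mod~$2$ form of Gromov's overlap number.

With no assumption on the barrier, we prove that a generic drawing of an $[[n,k,d]]$ stabilizer LDPC code with $\chi$ crossings has depth $\Omega(\min\{d,\,kd^2/(n+\chi)\})$.
This contains the two-dimensional Bravyi--Poulin--Terhal bound for stabilizer codes, and it shows that every good stabilizer LDPC code is a geometric expander.
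\end{abstract}

\section{Introduction}

An $[[n,k,d]]$ stabilizer code stores $k$ qubits in the joint $+1$-eigenspace of commuting Pauli generators $S_1,\dots,S_m$ on $n$ qubits, and its lightest nontrivial logical operator has weight $d$.
Its \emph{connectivity graph} $G$ joins two qubits when some generator acts on both.
A family of codes is \emph{LDPC} if $G$ has bounded degree, and \emph{good} if $k,d=\Omega(n)$.
A fourth parameter is the \emph{energy barrier} $E$.
It is the number of generators that must be violated at some moment when a logical error is built up one qubit at a time.

Bravyi \& Terhal \cite{BT} and Bravyi, Poulin \& Terhal \cite{BPT} proved that codes which are local on the square lattice obey
\begin{equation}\label{eq:lattice}
E=O(1),\qquad kd^2=O(n).
\end{equation}
Baspin \& Krishna \cite{BK} replaced the lattice by a hypothesis on the separators of $G$.
Baspin, Guruswami, Krishna \& Li \cite{BGKL} sharpened this: if all $r$-vertex subgraphs of $G$ have separators of size $O(r^c)$, then
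\[
d=O(n^c),\qquad kd^{(1-c^2)/c}=O(n).
\]
Arguments of this kind show that a good code contains large expander graphs \cite{BK,Baspin}.
The paper \cite{BGKL} closes by asking for bounds that use the chain complex of the code.

There is a good reason to want such bounds.
Good classical codes also need expanders, so graph expansion misses what is special about the quantum case.
A triangulated surface of large genus can be an expander graph, yet its toric code has $E=O(1)$.
The constructions of good quantum LDPC codes in \cite{PK,LZ,DHLV} all rely on expanding \emph{two-dimensional} complexes.
Is expansion in dimension two forced, and if so, in what sense?

To answer this, fill in the support of each generator as a simplex.
The result is the \emph{connectivity complex} $K$, whose triangles are the triples of qubits that share a generator.
Draw $G$ in the plane, with arbitrary continuous curves for edges.
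A vertex or edge covers the points of its image.
A triangle covers its boundary curve and the points around which that curve winds an odd number of times.
The \emph{depth} of the drawing is the largest number of vertices, edges and triangles that cover one point.
The \emph{overlap number} $\omega(K)$ is the least depth of a drawing.

This is the mod~$2$ form of an invariant of Gromov \cite{Gromov}.
If $\omega(K)=\Omega(n)$, then under every continuous map $K\to\R^2$ some point lies in the images of $\Omega(n)$ faces.
A complex with the latter property is called a \emph{topological expander}.
Gromov asked whether bounded-degree examples exist, and the first ones came from Ramanujan complexes \cite{KKL}.

\medskip\noindent
Our first result bounds the energy barrier by the overlap number.

\begin{theorem}[Informal]\label{thm:barrier}
A stabilizer LDPC code with $k\ge1$ and connectivity complex $K$ obeys
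\[
E=O(\omega(K)).
\]
In particular, if $E=\Omega(n)$, then $K$ is a topological expander.
\end{theorem}

The drawing may have edges of any length and any number of crossings.
The bound holds for each logical qubit separately, and for any bounded-degree complex on which the code is local in the sense of Definition~\ref{def:lives}.
Codes with a linear barrier exist (see \cite{DHLV} and \cite[Section~2]{LWH}), so the second statement is not vacuous.
We also deduce that a thermal lifetime of $e^{\Omega(n)}$ under Metropolis dynamics at a fixed temperature requires a topological expander (Corollary~\ref{cor:life}).

\medskip\noindent
Our second result is a converse that holds for each individual complex.
Here a site may hold many qubits, a step of an error path may act on a whole site, and energy counts violated sites.

\begin{theorem}[Informal]\label{thm:converse}
For every bounded-degree complex $K$ and every finite $\Lambda$, there is a CSS code local on $K$, with finitely many qubits per site, that has a logical qubit with the following property.
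Every error path of at most $\Lambda$ steps that corrupts it reaches energy $\Omega(\omega(K))-1$.
\end{theorem}

Theorem~\ref{thm:barrier} also holds in this model, and the path it produces has length bounded in terms of $K$ alone.
So for every large finite $\Lambda$, the best barrier that $K$ can offer a logical qubit is $\omega(K)$, up to constants.
This gives Gromov's invariant an operational meaning.
The number of qubits per site in Theorem~\ref{thm:converse} grows with $K$ and $\Lambda$, so that theorem does not construct LDPC codes.

\medskip\noindent
Our third result needs only the parameters $n$, $k$ and $d$.

\begin{theorem}[Informal]\label{thm:tradeoff}
For an $[[n,k,d]]$ stabilizer LDPC code with $k\geq 1$, every generic drawing of the connectivity graph with $\chi$ crossings has depth
\[
\Omega\left(\min\left\{d,\ \frac{kd^2}{n+\chi}\right\}\right).
\]
\end{theorem}

A code local on the square lattice has a drawing with depth $O(1)$ and $\chi=O(n)$, so Theorems~\ref{thm:barrier} and~\ref{thm:tradeoff} contain both bounds in \eqref{eq:lattice}.
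At the other extreme, a straight-line drawing always has $\chi=O(n^2)$.
So wherever the qubits of a good LDPC code are placed in general position in the plane, some point lies in a constant fraction of the triangles of $K$.
That is, \emph{every good stabilizer LDPC code is a geometric expander} in the sense of \cite{FGLNP}.

Theorems~\ref{thm:barrier} and~\ref{thm:tradeoff} both rest on Lemma~\ref{lem:transfer}.
It turns an arbitrary drawing into a planar chain complex that contains the code as a retract.
A long edge of $G$ then passes through many cells of the plane, but it is charged only once when we return to the code.

\medskip
\textbf{Related work:}
Hastings \cite{Hastings} attached a complex to a commuting Hamiltonian and found trivial low-energy states when it maps to a graph with fibers of bounded diameter.
Freedman \& Hastings \cite{FH} studied complexes that robustly admit no such map.
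This is the closest earlier two-dimensional obstruction that we know of.
It concerns bounded scales and maps to graphs, whereas ours concerns the multiplicity of maps to the plane.
Hume \cite{Hume} developed topological overlap as a higher-dimensional separation profile, without reference to energy barriers.
The standard route to overlap is through cosystolic expansion with constant coefficients \cite{Gromov,DKW}, which we do not assume.
From that proof we take the idea of replacing a continuous map by a mod~$2$ chain map.

That commutation of generators supplies two-dimensional cells is the basis of the subdivision and layer constructions \cite{Portnoy,LWH,LLH,WB,Yuan}.
Those works use it to build codes, and we use it to bound them.
The map in Lemma~\ref{lem:transfer} is a variant of the Alexander--Whitney diagonal, which also underlies cup products on sheaf codes \cite{Lin}.
The strip argument in Section~\ref{sec:barrier} is due to \cite{BT}, and the recursion in Lemma~\ref{lem:inert} adapts the main lemma of \cite{BGKL}.

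\section{Background and notation}

Throughout, $K$ is a finite nonempty simplicial complex with vertex set $V$ and graph $G$ of maximum degree at most $\Delta$.
All implied constants depend only on $\Delta$.
All chains have coefficients in $\F$, and Pauli operators are taken up to phase.

\subsection{Stabilizer codes on complexes}

\begin{definition}[Code on a complex]\label{def:lives}
A stabilizer code \emph{lives on} $K$ if each qubit and each generator is assigned a face of $K$, called its \emph{site}, with the following property.
Whenever a generator acts on a qubit, one of their two sites contains the other.
A site may hold any finite number of qubits and generators.
\end{definition}

For example, the toric code of a triangulation lives on that triangulation.
Every code lives on its connectivity complex: each qubit is a vertex, and the site of a generator is its support.
By an \emph{LDPC code} we mean a code with distinct non-identity generators whose connectivity graph has degree at most $\Delta$.
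We regard it as living on its connectivity complex, where each site holds $O(1)$ generators.

\begin{definition}[Energy barrier]
The \emph{energy} of a Pauli operator is the number of sites holding a generator that anticommutes with it.
A \emph{path} of length $\ell$ is a sequence of Pauli operators $e_0=I,e_1,\dots,e_\ell$ in which consecutive terms differ on at most one site.
Its \emph{height} is the largest energy of a term.

A \emph{logical qubit} is a pair $\bar X,\bar Z$ of anticommuting Pauli operators of energy zero.
A path \emph{corrupts} it if $e_\ell$ has energy zero and anticommutes with $\bar X$ or $\bar Z$.
Let $E_\Lambda$ be the least height of a corrupting path of length at most $\Lambda$, or $\infty$ if there is none, and put $E=E_\infty$.
\end{definition}

For an LDPC code, the minimum of $E$ over all logical qubits is the usual energy barrier, up to a constant factor.

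\subsection{The chain complex of a code}

A code with $n$ qubits and $m$ generators gives a complex
\[
\cC:\qquad \cC_2=\F^{m}\xrightarrow{\ \partial\ }\cC_1=\F^{2n}\xrightarrow{\ \partial\ }\cC_0=\F^{m}.
\]
The space $\cC_1$ consists of Pauli operators, and its basis is the single-qubit $X$ and $Z$ operators.
The first map multiplies generators and the second takes the syndrome.
Every basis element has a site.
If $u'$ occurs in $\partial u$, which we write as $u'\in\partial u$, then the sites of $u$ and $u'$ are nested.

We identify a $1$-cochain $x\in\cC_1^*$ with the Pauli operator $P$ such that $x(e)=1$ exactly when $P$ anticommutes with $e$.
Then $x$ and $P$ involve the same qubits, and $\delta x=x\circ\partial$ is the syndrome of $P$.
So cycles and cocycles both correspond to operators of energy zero.
Boundaries and coboundaries both correspond to stabilizers.

We use the Cleaning Lemma in its linear-algebra form: a $1$-cochain that vanishes on all $1$-cycles of a subcomplex agrees on that subcomplex with a coboundary.

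\subsection{Drawings and overlap}

\begin{definition}[Overlap number]
A \emph{drawing} is a continuous map $f:G\to\R^2$.
For a vertex or edge $\sigma$, let $R(\sigma)=f(\sigma)$.
For a triangle $\sigma$ of $K$, let $R(\sigma)$ consist of the curve $f(\partial\sigma)$ and all points around which it has odd winding number.
The \emph{depth} of $f$ is the largest number of the compact sets $R(\sigma)$ that share a point.
The least depth of a drawing is $\omega(K)$.
\end{definition}

If $F:K\to\R^2$ extends $f$, then $R(\sigma)\subseteq F(\sigma)$.
So some point lies in the $F$-images of at least $\omega(K)$ faces.
For example, a closed orientable surface is the double of a disc with holes, so it maps to the plane with at most two preimages per point.
Hence $\omega(K)=O(1)$ for all its bounded-degree triangulations, whatever the genus.

A drawing is \emph{generic} if the vertices are distinct points, the edges are simple polygonal arcs with no vertex in their interior, and only finitely many other points lie on more than one edge.
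Each of those points must lie on exactly two edges, and it is called a \emph{crossing}.

We need an algebraic form of a drawing.
Let $\Pi$ be either a finite rectangular grid of squares or a triangulated sphere.
Its vertices, edges, and squares or triangles are called \emph{cells}.

\begin{definition}[Layout]
A \emph{layout} of $K$ on $\Pi$ consists of linear maps $\phi:C_i(K)\to C_i(\Pi)$, for $i=0,1,2$, that commute with $\partial$ and send each vertex to a sum of an odd number of vertices.
For a cell $c$, let $F_c$ be the set of faces $\sigma$ such that $c$ is contained in a cell occurring in $\phi(\sigma)$.
For a set $Y$ of cells, put $F_Y=\bigcup_{c\in Y}F_c$.
The \emph{load} of $\phi$ is $\max_c|F_c|$.
\end{definition}

\begin{lemma}\label{lem:grid}
There is a layout of $K$ on a grid with load at most $\omega(K)$.
Conversely, a layout on a grid with load $t$ implies $\omega(K)=O(t)$.
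\end{lemma}

\begin{proof}
Take a drawing $f$ of depth $\omega(K)$.
By compactness there is $\eta>0$ such that every disc of radius $\eta$ meets at most $\omega(K)$ of the sets $R(\sigma)$.
On a large grid of mesh much smaller than $\eta$, choose a drawing $f'$ with $|f-f'|<\eta/2$ that sends vertices to grid vertices and edges to grid walks.
Define $\phi$ on vertices and edges by reducing $f'$ mod~$2$.
For a triangle $\tau$, let $\phi(\tau)$ be the sum of the squares around which $f'(\partial\tau)$ winds an odd number of times.
This is a layout.
The winding numbers for $f$ and $f'$ agree at distance at least $\eta/2$ from $f(\partial\tau)$.
So every cell of $\phi(\sigma)$ lies within distance $\eta$ of $R(\sigma)$, and the load is at most $\omega(K)$.

Now let $\phi$ have load $t$.
Choose distinct generic points $p_v$ for $v\in V$, and call a segment from $p_v$ to a grid vertex a \emph{spoke} of $v$.
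By genericity a spoke contains only one grid vertex, and any point that is not a grid vertex lies on spokes of at most two vertices $v$.
Let $a_v$ be the sum of the spokes from $p_v$ to the points of $\phi(v)$, so that $\partial a_v=p_v+\phi(v)$.

For an edge $e=uv$, form a multigraph from $\phi(e)$, $a_u$, $a_v$, and two more copies of the spoke from $p_u$ to each vertex on $\phi(e)$.
Its vertices of odd degree are $p_u$ and $p_v$, and each component contains one of them.
It is therefore connected and has an Euler trail from $p_u$ to $p_v$.
Draw $e$ along this trail.

Every point lies on $O(t)$ drawn edges, and hence on $O(t)$ boundary curves of triangles.
The boundary curve of a triangle $\tau$ equals $\partial\phi(\tau)$ mod~$2$, so its points of odd winding number lie in the squares of $\phi(\tau)$.
The depth is thus $O(t)$.
\end{proof}

\subsection{Planar separators}

For a set $W$ of vertices of a graph, let $\cut(W)$ be the number of edges with exactly one end in $W$.
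We use the planar separator theorem and the existence of $r$-divisions, both stated for edges.

\begin{lemma}[\cite{LT,Fred}]\label{lem:sep}
Let $H$ be a planar graph of bounded degree with $N\ge2$ vertices.
\begin{enumerate}
\item Its vertices can be split into two sets of size at most $2N/3$, joined by $O(\sqrt N)$ edges.
\item For $1\le s\le\sqrt N$, its vertices can be split into $O(N/s^2)$ sets $W$, each with $|W|=O(s^2)$ and $\cut(W)=O(s)$.
\end{enumerate}
\end{lemma}

\section{Proofs}

We first move a code into the plane, and then prove the three theorems in turn.

\subsection{Warmup: moving a code to the plane}

Give $\cC\otimes C(\Pi)$ the differential $\partial\otimes1+1\otimes\partial$.
We say that its basis element $u\otimes c$ lies \emph{over} the cell $c$.
A chain or cochain lies over a set of cells if its whole support does.

\begin{lemma}\label{lem:transfer}
Let a code live on $K$, and let $\phi$ be a layout of $K$ on $\Pi$.
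There is a subcomplex $T\subseteq\cC\otimes C(\Pi)$, spanned by basis elements, and there are chain maps
\[
\iota:\cC\to T,\qquad \pi:T\to\cC,\qquad \pi\iota=\mathrm{id},
\]
with the following properties for every set $Y$ of cells.
\begin{enumerate}
\item The elements $u$ such that $u\otimes c\in T$ for some $c\in Y$ occupy $O(|F_Y|)$ sites.
\item If a chain $\zeta$ of $T$ lies over $Y$, then $\pi\zeta$ is supported on $O(|F_Y|)$ sites.
\item If a cochain $\xi$ of $T$ lies over $Y$, then $\iota^*\xi$ is supported on $O(|F_Y|)$ sites.
\end{enumerate}
\end{lemma}

\begin{proof}
For each basis element $u$ of $\cC$, choose a vertex $v_u$ of its site.
If $u'\in\partial u$, then $v_u$ and $v_{u'}$ are equal or adjacent.
Write $[ab]$ and $[abc]$ for edges and triangles, and read these symbols as $0$ when a vertex is repeated.
Below, $i$, $q$ and $j$ denote basis elements of degrees $2$, $1$ and $0$.

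The set $Q_{ij}=\{q: q\in\partial i,\ j\in\partial q\}$ has even size, because $\partial^2=0$.
When it is nonempty, there is a vertex $w$ such that $\{v_i,v_q,w\}$ and $\{v_j,v_q,w\}$ are faces for all $q\in Q_{ij}$.
Indeed, if the sites of $i$ and $j$ intersect, any $w$ in the intersection works.
If they do not, the site of each $q\in Q_{ij}$ contains both of them, and $w=v_i$ works.
Put
\[
b_{ij}=\sum_{q\in Q_{ij}}\big([v_iv_qw]+[v_jv_qw]\big),
\qquad\text{so that}\qquad
\partial b_{ij}=\sum_{q\in Q_{ij}}\big([v_iv_q]+[v_qv_j]\big).
\]
Define $\theta:\cC\to\cC\otimes C(K)$ by
\begin{align*}
\theta(j)&=j\otimes v_j,\\
\theta(q)&=q\otimes v_q+\sum_{j\in\partial q}j\otimes[v_qv_j],\\
\theta(i)&=i\otimes v_i+\sum_{q\in\partial i}q\otimes[v_iv_q]+\sum_j j\otimes b_{ij}.
\end{align*}
After cancelling equal terms we find
\[
\partial\theta(q)=\sum_{j\in\partial q}j\otimes v_j=\theta(\partial q),
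\qquad
\partial\theta(i)=\sum_{q\in\partial i}\Big(q\otimes v_q+\sum_{j\in\partial q}j\otimes[v_qv_j]\Big)=\theta(\partial i).
\]
So $\iota=(1\otimes\phi)\theta$ is a chain map.
Let $\pi(u\otimes c)$ be $u$ if $c$ is a vertex and $0$ otherwise.
This is also a chain map, and $\pi\iota=\mathrm{id}$ because each $\phi(v_u)$ has odd size.

Let $T$ be spanned by those $u\otimes c$ for which $v_u$ is within distance $3-\deg u$ in $G$ of a face in $F_c$.
This is a subcomplex, since $F_c$ can only grow when we pass from $c$ to a cell in its boundary.
In each term $u'\otimes\sigma$ of $\theta(u)$, both $v_u$ and $v_{u'}$ are within distance $1$ of $\sigma$.
So in each term $u'\otimes c$ of $\iota(u)$, both are within distance $1$ of a face in $F_c$.
The statement about $v_{u'}$ gives $\iota(\cC)\subseteq T$, and the statement about $v_u$ gives property~3.
Properties~1 and~2 follow from the definition of $T$ and the degree bound.
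\end{proof}

We do not claim that $T$ has the same homology as $\cC$.
Only the identity $\pi\iota=\mathrm{id}$ is used below.

\subsection{Proof of Theorem~\ref{thm:barrier}}\label{sec:barrier}

\begin{theorem*}[Theorem~\ref{thm:barrier}, formal]
There is $\alpha=\alpha(\Delta)$, and for each $K$ there is a finite $\Lambda_0(K)$, such that every logical qubit of every stabilizer code living on $K$ satisfies
\[
E\le E_{\Lambda_0(K)}\le\alpha\,\omega(K).
\]
\end{theorem*}

\begin{proof}
Write $\omega=\omega(K)$.
Fix a grid layout of load at most $\omega$ and apply Lemma~\ref{lem:transfer}.
Regard $\bar X$ as a cocycle $x$ and $\bar Z$ as a cycle $z$, so that $x(z)=1$.
The part of $T$ over the vertical grid lines is a subcomplex, and it is the direct sum of the parts over the separate lines.
There are two cases.

\emph{Case 1: some $1$-cycle $\zeta$ over a single vertical line has $x(\pi\zeta)=1$.}
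Number the rows of the grid from $0$, and let $\zeta_r$ be the part of $\zeta$ over the closed segment from row $0$ to row $r$.
Since $\partial\zeta_r=\partial(\zeta+\zeta_r)$, this boundary lies over the single vertex in row $r$.
Also $\zeta_r+\zeta_{r-1}$ lies over at most two cells, where $\zeta_{-1}=0$.
So each operator $\pi\zeta_r$ has energy $O(\omega)$, and consecutive ones differ on $O(\omega)$ sites.
The last one has energy zero and anticommutes with $\bar X$.

\emph{Case 2: there is no such cycle.}
By cleaning, there is a $0$-cochain $g$ such that the cocycle $\pi^*x+\delta g$ lies over the horizontal edges.
Split it according to the column of squares containing each edge.
The coboundaries of the parts lie over disjoint sets of cells, so each part is a cocycle.
Since
\[
(\pi^*x+\delta g)(\iota z)=x(z)=1,
\]
one part $\xi$ has $\xi(\iota z)=1$.

Let $\xi_r$ be its part over the edges in rows at most $r$.
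Since $\delta\xi_r=\delta(\xi+\xi_r)$, this coboundary lies over at most one square.
Also $\xi_r+\xi_{r-1}$ lies over one edge.
So each operator $\iota^*\xi_r$ has energy $O(\omega)$, and consecutive ones differ on $O(\omega)$ sites.
The last one has energy zero and anticommutes with $\bar Z$.

In either case, interpolate between consecutive operators one site at a time.
One step changes the energy by $O(1)$, so we obtain a corrupting path of height $O(\omega)$.
Its length is $O(\omega)$ times the number of rows, and this bound depends only on $K$.
\end{proof}

The theorem has the following thermal consequence.
For an LDPC code, let the error $e\in\cC_1$ follow Metropolis dynamics at inverse temperature $\beta\geq 0$.
That is, let $\mu(e)\propto \exp(-\beta|\partial e|)$, and add each basis element $q$ at rate $\min\{1,\mu(e+q)/\mu(e)\}$.
A decoder assigns to each syndrome a correction with that syndrome.
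For a logical operator $P$, let $g_P(e)=\pm1$ record whether the corrected error commutes with $P$.

\begin{corollary}\label{cor:life}
Fix a logical qubit of an LDPC code on $n$ qubits, and let $\omega=\omega(K)$.
For some $P\in\{\bar X,\bar Z\}$ and every decoder, the stationary process satisfies
\[
\mathbb{E}\big[g_P(e(0))\,g_P(e(\tau))\big]\le \exp(-\tau/\tau_0),
\qquad
\log\tau_0=O\big(\omega\,(\beta+\log(2+n/\omega))\big).
\]
In particular, at fixed $\beta$, both correlations can persist for time $e^{\Omega(n)}$ only if $\omega=\Omega(n)$.
\end{corollary}

\begin{proof}
We use canonical paths, as Temme \cite{Temme} did for stabilizer Hamiltonians.
The theorem gives a path $p_0,\dots,p_\ell$ that adds one basis element at a time and violates at most $h=O(\omega)$ generators throughout.
Its end has zero syndrome and anticommutes with some $P\in\{\bar X,\bar Z\}$.
Take a shortest such path.
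No two terms have both the same syndrome and the same commutation with $P$, since otherwise we could skip the steps between them.
Hence $\ell\le2\sum_{i\le h}\binom mi$, where $m=O(n)$.

Translation by $p_\ell$ commutes with the dynamics.
So the functions $g$ with $g(e+p_\ell)=-g(e)$ form an invariant space, and it contains $g_P$.
The Dirichlet form is
\[
\mathcal E(g)=\tfrac12\sum_{e,q}\min\{\mu(e),\mu(e+q)\}\,(g(e+q)-g(e))^2.
\]
We have $\mu(e)\le \exp(\beta h)\mu(e+p_s)$ for all $s$.
For $g$ in the invariant space, Cauchy--Schwarz therefore gives
\[
4\,\mathbb{E}_\mu g^2\le\ell\sum_{s=1}^{\ell}\mathbb{E}_\mu\big(g(e+p_s)-g(e+p_{s-1})\big)^2\le2\ell^2\exp(\beta h)\,\mathcal E(g).
\]
By reversibility the claim follows with $\tau_0=\ell^2\exp(\beta h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{theorem*}[Theorem~\ref{thm:converse}, formal]
There is $\alpha=\alpha(\Delta)$ such that, for every $K$ and every finite $\Lambda\ge1$, some CSS code living on $K$ has a logical qubit with
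\[
E_\Lambda\ge\omega(K)/\alpha-1.
\]
Consequently, for every finite $\Lambda\ge\Lambda_0(K)$, the maximum of $1+E_\Lambda$ over all logical qubits of all stabilizer codes living on $K$ is $\Theta(\omega(K))$.
\end{theorem*}

We build a code with one layer for each step of each possible low-energy $Z$ path.
These layers make all such paths harmless.
A harmful low-energy $X$ path would then supply a second parameter, and the two parameters together give a layout of small load.
They are combined through a join, as in Schwarz's treatment of the genus of a fibration \cite{Schwarz}.

\begin{proof}
We may replace $K$ by its $2$-skeleton.
Fix an integer $t\ge0$ with $\omega(K)>\alpha(t+1)$.
We construct a logical qubit with $E_\Lambda\ge t+1$.
Taking the largest such $t$ proves the theorem.
If there is no such $t$, a single bare qubit suffices.

\emph{The code.}
Call $U\subseteq V$ \emph{small} if $|U|\le3(2t+1)$.
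Let $U_1,\dots,U_M$ be a list of small sets in which every sequence of at most $\Lambda$ small sets occurs as a consecutive block.
Let $I$ be the path with vertices $1,\dots,M$.
Its augmented chain complex $\widetilde C(I)$ has an extra cell $\varnothing$ of dimension $-1$, which is the boundary of each vertex.
Put $U_\varnothing=V$ and $U_{[a,a+1]}=U_a\cap U_{a+1}$.

Inside $C^*(K)\otimes\widetilde C(I)$, let $A$ be spanned by the elements $\sigma\otimes a$ such that $\sigma$ meets $U_a$.
Give such an element the site $\sigma$ and the degree $\dim\sigma-\dim a-1$.
The differential $D=\delta\otimes1+1\otimes\partial$ preserves $A$, raises the degree by one, and can only enlarge sites.
So
\[
A^{-1}\xrightarrow{\ D\ }A^0\xrightarrow{\ D\ }A^1
\]
defines a CSS code living on $K$, with one qubit for each basis element of $A^0$.
An $X$ error $x\in A^0$ has syndrome $Dx$.
A $Z$ error is a functional $z$ on $A^0$, and its syndrome is $zD$.
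Writing $\one_W$ for the indicator $0$-cochain of $W\subseteq V$, put $\bar x=\one_V\otimes\varnothing$.
Then $\bar x\in A^0$ and $D\bar x=0$.

\emph{Step 1: $Z$ paths.}
Let $z_0=0,\dots,z_\ell$ be a path of $Z$ errors with height at most $t$, length $\ell\le\Lambda$, and $z_\ell D=0$.
We show that $z_\ell(\bar x)=0$.

Let $W_s\subseteq V$ be the union of the sites in the supports of $z_s+z_{s-1}$, $z_{s-1}D$ and $z_sD$.
These sets are small, so there are consecutive vertices $a_1,\dots,a_\ell$ of $I$ with $U_{a_s}=W_s$.
Put
\[
g_s=\one_{W_s}\otimes a_s\in A^{-1},
\qquad
h_s=\one_{W_s\cap W_{s+1}}\otimes[a_s,a_{s+1}]\in A^{-2}.
\]
The cochain $\delta\one_W$ vanishes on edges inside $W$.
Hence $Dg_s$ agrees with $\bar x$ on all sites contained in $W_s$.
Likewise $Dh_s$ agrees with $g_s+g_{s+1}$ on all sites contained in $W_s\cap W_{s+1}$, and these sites carry $z_sD$.
Therefore
\[
z_\ell(\bar x)=\sum_{s=1}^{\ell}(z_s+z_{s-1})(Dg_s)
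=\sum_{s=1}^{\ell-1}(z_sD)(g_s+g_{s+1})
=\sum_{s=1}^{\ell-1}(z_sD)(Dh_s)=0.
\]

\emph{Step 2: $X$ paths.}
Let $L$ be the set of zero-syndrome endpoints of paths of $X$ errors with height at most $t$ and any length.
Paths can be concatenated, so $L$ is a subspace of $A^0$.
We show that $\bar x\notin L+\im D$.

Suppose that $\bar x=x_\ell+Dy$, where $y\in A^{-1}$ and $x_0=0,\dots,x_\ell$ is such a path with $\ell\ge1$.
Let $J$ be the path with vertices $1,\dots,\ell$, and consider the following element of $A\otimes\widetilde C(J)$:
\[
\Xi=y\otimes\varnothing+\sum_{b=1}^{\ell}(x_b+x_{b-1})\otimes b+\sum_{b=1}^{\ell-1}Dx_b\otimes[b,b+1].
\]
In its total differential, the terms at the vertices and edges of $J$ cancel.
What remains is
\begin{equation}\label{eq:xi}
(D\otimes1+1\otimes\partial)\,\Xi=(Dy+x_\ell)\otimes\varnothing=\one_V\otimes\varnothing\otimes\varnothing.
\end{equation}
Write $\Xi=\sum_\sigma\sigma\otimes\psi(\sigma)$, where $\psi(\sigma)\in\widetilde C(I)\otimes\widetilde C(J)$.
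This tensor product is the augmented chain complex of the join of $I$ and $J$, in which $a\otimes b$ has dimension $\dim a+\dim b+1$.
Comparing degrees shows that $\psi(\sigma)$ has the same dimension as $\sigma$.
Equation \eqref{eq:xi} says that $\partial\psi(\sigma)=\psi(\partial\sigma)$ for edges and triangles, and that $\psi$ sends each vertex to an odd number of vertices.

Now map the cells of the join of dimensions $0$, $1$ and $2$ to the grid $[0,M]\times[0,\ell]$ by
\[
\rho(a\otimes b)=
\begin{cases}
a\times\{0\} & \text{if } b=\varnothing,\\
\{0\}\times b & \text{if } a=\varnothing,\\
a\times[0,b]+[0,a]\times b & \text{if $a$ and $b$ are vertices},\\
a\times[0,b] & \text{if $a$ is an edge and $b$ is a vertex},\\
[0,a]\times b & \text{if $a$ is a vertex and $b$ is an edge}.
\end{cases}
\]
This map commutes with $\partial$.
Indeed, the third line is an L-shaped path from $(a,0)$ to $(0,b)$.
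The boundary of each strip in the last two lines is the sum of two neighboring L-shaped paths and an edge on an axis.
So $\rho\psi$ is a layout.

Every grid vertex $(i,j)$ on $\rho(a\otimes b)$ has $i\in a$ or $j\in b$.
Suppose that $a\otimes b$ occurs in $\psi(\sigma)$.
If $i\in a$, then $\sigma$ meets $U_i$.
If $j\in b$, then $\sigma$ is a site in the support of $x_j+x_{j-1}$, $Dx_{j-1}$ or $Dx_j$.
For a given $(i,j)$ this leaves $O(t+1)$ faces $\sigma$, so the load is $O(t+1)$.
Lemma~\ref{lem:grid} gives $\omega(K)=O(t+1)$, which is a contradiction when $\alpha$ is large.

\emph{The logical qubit.}
By Step~2 there is a functional $\bar z$ that vanishes on $L+\im D$ and has $\bar z(\bar x)=1$.
The $X$ operator $\bar x$ and the $Z$ operator $\bar z$ form a logical qubit.
Consider any path of height at most $t$ and length at most $\Lambda$ that ends at energy zero.
Its $X$ part and its $Z$ part are paths with the same three properties.
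The $X$ part ends in $L$, so its end commutes with $\bar z$.
The end of the $Z$ part commutes with $\bar x$ by Step~1.
So the path does not corrupt the logical qubit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

\begin{theorem*}[Theorem~\ref{thm:tradeoff}, formal]
There is $\alpha=\alpha(\Delta)$ with the following property.
Suppose that an $[[n,k,d]]$ LDPC code with $k\ge1$ has a generic drawing with depth $\nu$ and $\chi$ crossings.
Then
\[
d\le\alpha\nu\qquad\text{or}\qquad kd^2\le\alpha\nu\,(n+\chi).
\]
\end{theorem*}

Assume from now on that $d>\alpha\nu$, where $\alpha$ is sufficiently large.
Since $\nu\ge1$, the distance then exceeds any constant we need.

We first extend the drawing to a triangulation.
Put a vertex at each crossing, and subdivide edges to get a simple plane graph.
Make it connected by linking the boundary components of each face in a chain.
In each face with a boundary walk of length $\ell$, insert a cycle of length $2\ell$.
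Triangulate the annulus by joining each corner to three consecutive vertices of the cycle, and triangulate the inside of the cycle by a zigzag.
This gives a triangulated sphere $\Pi$ of bounded degree with $N=O(n+\chi)$ vertices.

The drawing defines a layout $\phi$ on $\Pi$.
A vertex or edge of $K$ goes to its image, and a triangle $\sigma$ goes to the sum of the triangles of $\Pi$ inside $R(\sigma)$.
The load is at most $\nu$.
If $y$ is a vertex of a cell $c$ and $\sigma\in F_y\setminus F_c$, then $\sigma$ or one of its edges is drawn through $y$.
By genericity there are $O(1)$ such faces $\sigma$.
It follows that
\begin{equation}\label{eq:connected}
|F_Y|\le\nu+O(|Y|)\qquad\text{for every connected subcomplex $Y$ of $\Pi$}.
\end{equation}
It is essential that the two terms here are added and not multiplied.

Apply Lemma~\ref{lem:transfer}.
Call a $1$-cocycle $\xi$ of $T$ \emph{null} if $\iota^*\xi$ is a coboundary of $\cC$.

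\begin{lemma}\label{lem:small}
There is a constant $\varepsilon>0$ such that the following hold for every set $Y$ of at most $\varepsilon d$ cells.
\begin{enumerate}
\item Every $1$-cocycle over $Y$ is null.
\item For every $1$-cocycle $x$ of $\cC$, the cochain $\pi^*x$ agrees with a coboundary over the closure of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y^+$ be the subcomplex formed by the triangles that meet the closure of $Y$.
It has $O(\varepsilon d)$ cells.
A cocycle over $Y$ splits into cocycles over the components of $Y^+$, and a cycle over $Y^+$ splits into cycles in the same way.
By \eqref{eq:connected} and Lemma~\ref{lem:transfer}, the image of each part under $\iota^*$ or $\pi$ has weight $O(\nu+\varepsilon d)$.
This is less than $d$ when $\varepsilon$ is small and $\alpha$ is large, so each image is a stabilizer.
This proves the first claim.
It also shows that $\pi^*x$ vanishes on all cycles over $Y^+$, and cleaning gives the second claim.
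\end{proof}

Let $W$ be a set of vertices of $\Pi$.
A cell is \emph{inside} $W$ if all its vertices are in $W$, \emph{outside} if none are, and \emph{mixed} otherwise.
There are at most $3\cut(W)$ mixed cells.
A \emph{cutoff} of a $1$-cocycle $x$ of $\cC$ to $W$ is a cocycle of $T$ that equals $\pi^*x$ over inside cells and vanishes over outside cells.
We call $W$ \emph{inert} if every $1$-cocycle of $\cC$ has a null cutoff to $W$.
Inert sets take the place of correctable sets.

\begin{lemma}\label{lem:inert}
There is a constant $\varepsilon'>0$ such that the following hold.
\begin{enumerate}
\item A disjoint union of inert sets $W_i$ with $\sum_i\cut(W_i)\le\varepsilon d/3$ is inert.
\item Every set $W$ with $\cut(W)+\sqrt{|W|}\le\varepsilon'd$ is inert.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that cutoffs exist whenever $\cut(W)\le\varepsilon d/3$.
By Lemma~\ref{lem:small}, there is $g$ such that $x'=\pi^*x+\delta g$ vanishes over the closure of the mixed cells.
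Write $|_W$ for the part of a cochain over inside cells.
The coboundary of $x'|_W$ equals $\delta x'=0$ over inside cells.
It also vanishes over mixed and outside cells, since $x'|_W$ is zero over their closure.
So $x'|_W+\delta(g|_W)$ is a cocycle, and it is a cutoff of $x$.

For the first claim, let $\xi$ be a cutoff of $x$ to the union, and let $\xi_i$ be a null cutoff to $W_i$.
The cocycle $\xi+\sum_i\xi_i$ lies over the cells that are mixed for some $W_i$.
There are at most $\varepsilon d$ of these, so this cocycle is null.
Hence $\xi$ is null.

For the second claim, note that a single vertex is inert, because a cutoff to it lies over $O(1)$ cells.
Split $W$ recursively down to single vertices, using part~1 of Lemma~\ref{lem:sep}.
Every set $U$ in the recursion satisfies
\[
\cut(U)\le\cut(W)+O\Big(\sum_{i\ge0}\sqrt{(2/3)^i|W|}\Big)\le\varepsilon d/6,
\]
provided that $\varepsilon'$ is small.
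Apply the first claim from the leaves upward.
\end{proof}

Next we divide $\Pi$ into inert sets whose common boundary branches in few places.
Given a partition of the vertices, a \emph{cut edge} is an edge between two different parts.

\begin{lemma}\label{lem:partition}
There is a partition of the vertices of $\Pi$ into inert sets, and a set $B$ of $O(N/d^2)$ cut edges, with the following property.
The other cut edges fall into groups of at most $\varepsilon d$ edges, and no triangle contains edges of two groups.
\end{lemma}

\begin{proof}
Let $s=\lfloor\varepsilon''d\rfloor$, where $\varepsilon''\le\min\{\varepsilon,\varepsilon'\}$ is a small constant.
If $N<s^2$, the whole vertex set is inert and we are done.
Otherwise take the partition in part~2 of Lemma~\ref{lem:sep}, and split each part into its connected components.
Define the subadditive weight
\[
\lambda(W)=|W|/s^2+\cut(W)/s.
\]
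All parts have weight at most some constant $\gamma\ge 1$, which does not depend on $\varepsilon''$.
Their total weight is $O(N/s^2)$.

While two adjacent parts have weights summing to at most $2\gamma$, merge them.
At the end every part is connected and has weight at most $2\gamma$.
Call a part \emph{heavy} if its weight exceeds $\gamma$, and \emph{light} otherwise.
There are $H=O(N/s^2)$ heavy parts, and no two light parts are adjacent.
Contracting the parts gives a planar graph.
By the edge bound for simple bipartite planar graphs, at most $2H$ light parts have three or more neighbors.

Merge each light part that has one or two neighbors into a neighbor that receives at least half of its cut edges.
If the heavy part $P$ absorbs $P_1,\dots,P_r$, then
\[
\cut(P)+\sum_i\cut(P_i)\le3\cut(P)\le6\gamma s.
\]
For small $\varepsilon''$, part~2 of Lemma~\ref{lem:inert} shows that all parts were inert before this last merging.
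Part~1 then shows that they are inert after it.
We now have $O(N/s^2)$ connected inert parts and $O(N/s)$ cut edges.

Consider the subgraph of the planar dual of $\Pi$ formed by the cut edges.
Its vertices have degree $2$ or $3$.
Its faces correspond to the parts, because the parts are connected.
By Euler's formula, the number of vertices of degree $3$ is at most twice the number of parts.
Put all edges at those vertices into $B$.
What remains is a union of paths and cycles.
From each of them with $\ell>s$ edges, move at most $2\ell/s$ edges into $B$, so that every remaining component has at most $s$ edges.
These components are the groups, and $|B|=O(N/s^2)=O(N/d^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let the cocycles $x_1,\dots,x_{2k}$ represent a basis of $H^1(\cC)$.
For each part $W$ in Lemma~\ref{lem:partition}, choose a null cutoff $\xi_{r,W}$ of $x_r$, and put
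\[
\eta_r=\pi^*x_r+\sum_W\xi_{r,W}.
\]
This cocycle vanishes over every cell inside a part.
It has degree $1$, so it lies over the cut edges.
Moreover $\iota^*\eta_r$ is cohomologous to $x_r$.
Hence no nontrivial linear combination of the $\eta_r$ is null.

On the other hand, suppose that a combination $\eta$ vanishes over $B$.
Split $\eta$ according to the groups.
The coboundaries of the pieces lie over disjoint sets of cells, so each piece is a cocycle.
Each piece is null by Lemma~\ref{lem:small}, so $\eta$ is null.

The restrictions of $\eta_1,\dots,\eta_{2k}$ to the basis elements over $B$ are therefore linearly independent.
Each site holds $O(1)$ generators, so by Lemma~\ref{lem:transfer} there are $O(\nu|B|)$ such basis elements of degree $1$.
Thus
\[
2k=O(\nu|B|)=O\big(\nu\,(n+\chi)/d^2\big).\qedhere
\]
\end{proof}

\begin{corollary}
For a good LDPC code, every generic drawing with $O(n^2)$ crossings has a point covered by $\Omega(n)$ triangles.
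This applies to all generic straight-line drawings.
The constant here also depends on the rate, the relative distance and the constant in the crossing bound.
\end{corollary}

\begin{proof}
The depth is $\Omega(n)$ by Theorem~\ref{thm:tradeoff}, and only $O(1)$ vertices and edges cover any one point.
\end{proof}

\section{Conclusions}

We have shown that the two planar bounds in \eqref{eq:lattice} are special cases of statements about arbitrary drawings.
For stabilizer LDPC codes, a linear energy barrier forces topological expansion, and good parameters alone force geometric expansion.

Theorem~\ref{thm:tradeoff} is tight up to constants for the surface code and for straight-line drawings of good codes.
It is also tight between these extremes.
The layer codes of \cite{WB} are local in a cube of side $L$ and have $k=\Theta(L)$ and $d=\Theta(L^2)$.
Projecting along an axis and perturbing gives a generic drawing with depth $O(L)$ and $O(L^4)$ crossings.

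Two restrictions remain.
The first is that Theorem~\ref{thm:tradeoff} weakens when edges cross many times, so it does not settle the following.

\begin{question}
Is the connectivity complex of every good stabilizer LDPC code a topological expander?
\end{question}

In a counterexample, Theorem~\ref{thm:barrier} shows that no logical qubit could have a linear barrier.
Theorem~\ref{thm:tradeoff} shows that a generic drawing of depth $\nu=o(n)$ would need $\Omega(n^3/\nu)$ crossings.

The second restriction is in Theorem~\ref{thm:converse}.
That theorem protects one designated logical qubit, against paths of a prescribed length, using very large sites.

\begin{question}
Does Theorem~\ref{thm:converse} hold with $\Lambda=\infty$?
Which complexes support a barrier of order $\omega(K)$ with a bounded number of qubits per site?
\end{question}

\begin{thebibliography}{99}

\bibitem{Baspin} N.~Baspin. On combinatorial structures in linear codes. arXiv:2309.16411, 2023.

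\bibitem{BGKL} N.~Baspin, V.~Guruswami, A.~Krishna, and R.~Li. Improved rate-distance trade-offs for quantum codes with restricted connectivity. arXiv:2307.03283, 2023.

\bibitem{BK} N.~Baspin and A.~Krishna. Connectivity constrains quantum codes. \emph{Quantum}, 6:711, 2022.

\bibitem{BPT} S.~Bravyi, D.~Poulin, and B.~Terhal. Tradeoffs for reliable quantum information storage in 2D systems. \emph{Phys. Rev. Lett.}, 104:050503, 2010.

\bibitem{BT} S.~Bravyi and B.~Terhal. A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes. \emph{New J. Phys.}, 11:043029, 2009.

\bibitem{DHLV} I.~Dinur, M.-H.~Hsieh, T.-C.~Lin, and T.~Vidick. Good quantum LDPC codes with linear time decoders. In \emph{STOC}, 2023.

\bibitem{DKW} D.~Dotterrer, T.~Kaufman, and U.~Wagner. On expansion and topological overlap. \emph{Geom. Dedicata}, 195, 2018.

\bibitem{FGLNP} J.~Fox, M.~Gromov, V.~Lafforgue, A.~Naor, and J.~Pach. Overlap properties of geometric expanders. \emph{J. Reine Angew. Math.}, 671, 2012.

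\bibitem{Fred} G.~N.~Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. \emph{SIAM J. Comput.}, 16, 1987.

\bibitem{FH} M.~H.~Freedman and M.~B.~Hastings. Quantum systems on non-$k$-hyperfinite complexes: a generalization of classical statistical mechanics on expander graphs. arXiv:1301.1363, 2013.

\bibitem{Gromov} M.~Gromov. Singularities, expanders and topology of maps. Part 2: from combinatorics to topology via algebraic isoperimetry. \emph{Geom. Funct. Anal.}, 20, 2010.

\bibitem{Hastings} M.~B.~Hastings. Trivial low energy states for commuting Hamiltonians, and the quantum PCP conjecture. \emph{Quantum Inf. Comput.}, 13, 2013.

\bibitem{Hume} D.~Hume. Topological expanders, coarse geometry and thick embeddings of complexes. arXiv:2411.13294, 2024.

\bibitem{KKL} T.~Kaufman, D.~Kazhdan, and A.~Lubotzky. Isoperimetric inequalities for Ramanujan complexes and topological expanders. \emph{Geom. Funct. Anal.}, 26, 2016.

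\bibitem{LZ} A.~Leverrier and G.~Z\'emor. Quantum Tanner codes. In \emph{FOCS}, 2022.

\bibitem{LLH} X.~Li, T.-C.~Lin, and M.-H.~Hsieh. Transform arbitrary good quantum LDPC codes into good geometrically local codes in any dimension. arXiv:2408.01769, 2024.

\bibitem{Lin} T.-C.~Lin. Transversal non-Clifford gates for quantum LDPC codes on sheaves. arXiv:2410.14631, 2024.

\bibitem{LWH} T.-C.~Lin, A.~Wills, and M.-H.~Hsieh. Geometrically local quantum and classical codes from subdivision. arXiv:2309.16104, 2023.

\bibitem{LT} R.~J.~Lipton and R.~E.~Tarjan. A separator theorem for planar graphs. \emph{SIAM J. Appl. Math.}, 36, 1979.

\bibitem{PK} P.~Panteleev and G.~Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. In \emph{STOC}, 2022.

\bibitem{Portnoy} E.~Portnoy. Local quantum codes from subdivided manifolds. arXiv:2303.06755, 2023.

\bibitem{Schwarz} A.~S.~Schwarz. The genus of a fiber space. \emph{Amer. Math. Soc. Transl. Ser.~2}, 55, 1966.

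\bibitem{Temme} K.~Temme. Thermalization time bounds for Pauli stabilizer Hamiltonians. \emph{Commun. Math. Phys.}, 350, 2017.

\bibitem{WB} D.~J.~Williamson and N.~Baspin. Layer codes. \emph{Nat. Commun.}, 15, 2024.

\bibitem{Yuan} A.~C.~Yuan. Unified framework for quantum code embedding. arXiv:2507.05361, 2025.

\end{thebibliography}

\end{document}
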